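# Sharp Order of Suboptimality of LTI Koopman Forms with an Exact, Stable State Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the autonomous part of a nonlinear system has an exact Koopman embedding with $n_\mathrm{f}$ observables, a *linear time invariant* (LTI) model of the actuated system is obtained by keeping the exact state matrix and fitting a constant input matrix. Iacob, Tóth and Schoukens bounded the error of this model and observed numerically that much larger dictionaries did little better. We determine the order of the largest gain that any other LTI model can achieve in the worst-case peak prediction error. We assume a stable lifted state matrix, a compact invariant state set, and an input set that is a symmetric convex body. We prove that the best constant input matrix gives at most $\kappa n_\mathrm{f}$ times the error of every LTI predictor with unlifted input and linear read-out, whatever its order, dictionary and matrices. The constant $\kappa$ is absolute, and the bound holds in both discrete and continuous time. In discrete time the linear order cannot be improved: for every $n_\mathrm{f}\ge2$ we construct a polynomial system for which the factor is at least $2n_\mathrm{f}-3$. For the discrete-time example of the above authors, with inputs bounded by $1/3$, no dictionary that vanishes at the origin gains anything.

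## 1 Introduction

Koopman models are used to bring linear design methods to nonlinear systems. For this purpose the lifted model is usually taken to be LTI, with the input entering unlifted [3]. Iacob, Tóth and Schoukens [1] showed what this choice leaves out. If the autonomous dynamics have an exact finite-dimensional embedding, the actuated system has an exact *linear parameter-varying* (LPV) form, with a constant state matrix $A$ and a varying input matrix. They also bounded the error caused by replacing the latter with a constant $\hat B$. The synthesis of $\hat B$ is treated in [2], and a related two-step construction, first $A$ and then $\hat B$, appears in [4].

Several later works explain why LTI models are rarely exact. In *discrete time* (DT), the authors of [5] characterize the systems that have an exact LTI embedding, and show that the error cannot be made arbitrarily small if the response is not affine in the inputs. In *continuous time* (CT), it is shown in [6] that an exact state-inclusive embedding forces affine dynamics under a controllability condition. The one-step error for a given dictionary is studied in [6, 7]. Best linear approximations of nonlinear systems, with no prescribed state matrix, are an older subject [8, 9].

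These results do not say how much is lost by keeping the exact matrix $A$. Another model can change $A$, refit the read-out and use any number of observables. Such a comparison is made numerically in [1, Fig. 5], where monomial dictionaries of degree up to 20 bring little improvement. To our knowledge, no bound on the possible improvement has been given.

The present paper finds its order for the worst-case peak error. We assume that $A$ is stable, that the state set is compact and invariant, and that the input set is a symmetric convex body. The contributions are the following.

- **C1** With $n_\mathrm{f}$ observables, the best $\hat B$ is within a factor $\kappa n_\mathrm{f}$ of every LTI predictor with linear read-out, in both DT and CT. The constant $\kappa$ does not depend on the nonlinearity, the stability margin, or the numbers of inputs and outputs.
- **C2** Polynomial DT systems are constructed for which the factor is at least $2n_\mathrm{f}-3$. In a second family, the states have size about $1$, every $\hat B$ has an error of nearly $1/2$ or more for large $n_\mathrm{f}$, and another LTI model has an error of at most about $1/(2n_\mathrm{f})$.
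- **C3** For the DT example of [1] with $|u|\le 1/3$, an explicit $\hat B$ is shown to be optimal among all LTI predictors whose dictionary vanishes at the origin.

Section 2 defines the models and their errors. Section 3 proves the upper bounds (C1). Section 4 contains the examples (C2 and C3), and Section 5 concludes. The main technical step is a factorization modulo a Blaschke product. It is proved in Appendix A from the classical results listed in Appendix B.

## 2 LTI models of systems with inputs

### 2.1 Koopman form with an exact state matrix

Consider the DT system
$$x_{k+1}=f_\mathrm{d}(x_k,u_k),\qquad x_0\in\mathbb X\subset\mathbb R^{n_\mathrm{x}},\quad u_k\in\mathbb U\subset\mathbb R^{n_\mathrm{u}}. \tag{1}$$

**Assumption 1.** The set $\mathbb U$ is compact and convex, has nonempty interior, and satisfies $\mathbb U=-\mathbb U$. The set $\mathbb X$ is compact and forward invariant. There are a continuous $\Phi:\mathbb X\to\mathbb R^{n_\mathrm{f}}$ and a matrix $A$ with spectral radius $\rho(A)<1$ such that
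$$\Phi(f_\mathrm{d}(x,0))=A\Phi(x),\qquad x\in\mathbb X. \tag{2}$$

The signal to be predicted is $y_k=C\Phi(x_k)\in\mathbb R^{n_\mathrm{y}}$, for a given matrix $C$. This covers the lifted state ($C=I$) and the original state ($C\Phi(x)=x$). The LTI Koopman form of [1] is
$$\hat z_{k+1}=A\hat z_k+\hat Bu_k,\qquad \hat z_0=\Phi(x_0),\qquad \hat y_k=C\hat z_k. \tag{3}$$

### 2.2 General LTI predictors

An *LTI predictor* is a model
$$\tilde z_{k+1}=\tilde A\tilde z_k+\tilde Bu_k,\qquad \tilde z_0=\Psi(x_0),\qquad \tilde y_k=\tilde C\tilde z_k. \tag{4}$$
Its order, its real matrices and its dictionary $\Psi$ are arbitrary. With $G_j=\tilde C\tilde A^j\tilde B$ and $\alpha_k=\tilde C\tilde A^k\Psi$, its response is
$$\tilde y_k=\alpha_k(x_0)+\sum_{j=0}^{k-1}G_ju_{k-1-j}. \tag{5}$$
Its *error* is the supremum of $\|y_k-\tilde y_k\|_2$ over all $k\ge0$, all $x_0\in\mathbb X$ and all inputs with values in $\mathbb U$.

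Let $E(\hat B)$ be the error of (3), and define
$$E_\Phi=\inf_{\hat B}E(\hat B),\qquad E_\star=\text{infimum of the errors of all LTI predictors}.$$
Clearly $E_\star\le E_\Phi<\infty$. The error bound of [1] is an upper estimate of $E(\hat B)$. We study the ratio $E_\Phi/E_\star$.

## 3 Suboptimality of LTI Koopman forms

When the input is switched off, the output of (1) becomes a free response of $(C,A)$. We use this to constrain the impulse response of every accurate predictor, and then extract an input matrix from that impulse response.

### 3.1 Notation

Let $\mathbb D$ be the open unit disc and $\mathbb T$ the unit circle, with arc length normalized to one. The norm of $L^2(\mathbb T)$ is written $\|\cdot\|$. For a complex matrix sequence $G=(G_j)_{j\ge0}$ and a square matrix function $a(\zeta)=\sum_{i\in\mathbb Z}a_i\zeta^i$ on $\mathbb T$, set
$$\|G\|_{\mathbb U}=\sup_{N,\ v_j\in\mathbb U}\Big\|\sum_{j<N}G_jv_j\Big\|_2,\qquad \|a\|_W=\sup_{\|e\|_2=1}\sum_i\|e^*a_i\|_2,$$
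$$(a\star G)_j=\sum_{i\ge-j}a_iG_{i+j},\qquad j\ge0.$$
Since $0\in\mathbb U$, shifting $G$ in either direction does not increase $\|G\|_{\mathbb U}$. Hence
$$\|a\star G\|_{\mathbb U}\le\|a\|_W\|G\|_{\mathbb U}. \tag{6}$$
For $T\ge1$ we have $\sum_{i\in\mathbb Z}(T+i^2/T)^{-1}=\pi\coth\pi T<4$. The Cauchy–Schwarz inequality and Parseval's identity therefore give, for smooth $a$,
$$\|a\|_W^2\le4\sup_{\|e\|_2=1}\big(T\|e^*a\|^2+T^{-1}\|e^*a'\|^2\big). \tag{7}$$

### 3.2 Filters that annihilate the free responses

Call $w=\sum_{i\ge0}w_i\zeta^i$ an *annihilator* if $\|w\|_W<\infty$ and $\sum_iw_iCA^i=0$.

**Lemma 1.** *Under Assumption 1, let a predictor (4) have error $\varepsilon<\infty$. Then $G$ is absolutely summable, and every annihilator $w$ satisfies*
$$\|w\star G\|_{\mathbb U}\le\varepsilon\|w\|_W.$$

**Proof.** Fix $x_0$ and $v_0,\dots,v_{N-1}\in\mathbb U$. Apply the two inputs given by $u^\pm_{N-1-j}=\pm v_j$ and $u_k^\pm=0$ for $k\ge N$. By (2) and (5), for $i\ge0$,
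$$y^\pm_{N+i}=CA^i\Phi(x_N^\pm),\qquad \tilde y^\pm_{N+i}=\alpha_{N+i}(x_0)\pm\sum_{j<N}G_{i+j}v_j.$$
With $\bar z=(\Phi(x_N^+)-\Phi(x_N^-))/2$, half the difference of the two errors gives
$$\Big\|\sum_{j<N}G_{i+j}v_j-CA^i\bar z\Big\|_2\le\varepsilon. \tag{8}$$
The case $i=0$ shows that $\|G\|_{\mathbb U}\le\varepsilon+\max_{\mathbb X}\|C\Phi\|_2$. As $\mathbb U$ contains a ball around the origin, $G$ is absolutely summable. Now multiply the vector in (8) by $w_i$ and sum over $i$. The terms containing $\bar z$ cancel, and the bound follows. ∎

We next construct annihilators. The case $C=0$ is trivial and is excluded. Factoring out the unobservable subspace of $(C,A)$ and changing coordinates preserve Assumption 1, the signal $y$, and the possible outputs of (3). We may thus assume that $A$ has size $n\le n_\mathrm{f}$ and that the observability Gramian is the identity, i.e., $A^\top A+C^\top C=I$.

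As in the construction of orthonormal basis functions [10], choose $K$ and $D$ such that $\begin{bmatrix}A&K\\C&D\end{bmatrix}$ is square and orthogonal. Define
$$M(\zeta)=D+C(\zeta I-A)^{-1}K=D+\sum_{j\ge0}CA^jK\zeta^{-1-j}.$$
Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$, with multiplicity. Their Blaschke product satisfies
$$b(z)=\prod_{i=1}^n\frac{z-\lambda_i}{1-\bar\lambda_iz},\qquad |b'(\zeta)|=\sum_{i=1}^n\frac{1-|\lambda_i|^2}{|\zeta-\lambda_i|^2}\quad(\zeta\in\mathbb T),\qquad \int_{\mathbb T}|b'|=n. \tag{9}$$
Let $\mathcal H$ be the set of scalar functions that are analytic in $\mathbb D$ and smooth on its closure. For $\varphi\in\mathcal H$, put
$$Q(\varphi)=\inf_{T\ge1}\Big(T\|\varphi\|^2+T^{-1}\|\varphi'\|^2+T^{-1}\|b'\varphi\|^2\Big).$$

**Lemma 2.** *On $\mathbb T$, the matrix $M$ is unitary and $\|M'\|_{2,2}\le|b'|$. For every $\varphi\in\mathcal H$, the function $\varphi M^*$ is an annihilator, and*
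$$\|\varphi\|_W^2\le4Q(\varphi),\qquad \|\varphi M\|_W^2\le8Q(\varphi),\qquad \|\varphi M^*\|_W^2\le8Q(\varphi). \tag{10}$$

**Proof.** Let $R=(\zeta I-A)^{-1}$. The orthogonal matrix above maps $(RKv,v)$ to $(\zeta RKv,Mv)$. Hence $\|Mv\|_2=\|v\|_2$.

Both $R^*(I-A^\top A)R$ and $R(I-AA^\top)R^*$ equal the Hermitian part of $(\zeta I+A)R$, whose trace is $|b'(\zeta)|$. Since $I-A^\top A=C^\top C$ and $I-AA^\top=KK^\top$, both $CR$ and $RK$ have squared Frobenius norm $|b'(\zeta)|$. This bounds $M'=-CR^2K$, and (10) follows from (7).

The function $M^*$ has only nonnegative Fourier indices, and
$$\sum_{i\ge0}(M^*)_iCA^i=D^\top C+K^\top\Big(\sum_{j\ge0}(A^\top)^jC^\top CA^j\Big)A=D^\top C+K^\top A=0.$$
Replacing $M^*$ by $\varphi M^*$ multiplies this sum on the right by $\varphi(A)$. ∎

### 3.3 Discrete-time case

The annihilator $M^*$ alone gives a bound that deteriorates as $\rho(A)\to1$. The following lemma removes this dependence, by allowing a different time scale $T$ for each term.

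**Lemma 3 (Factorization).** *There is an absolute constant $\kappa_0$ with the following property. For every Blaschke product $b$ of degree $n\ge1$, there are finitely many $\varphi_l\in\mathcal H$ such that $1-\sum_l\varphi_l^2$ vanishes at the zeros of $b$, with multiplicity, and*
$$\sum_lQ(\varphi_l)\le\kappa_0n.$$

**Proof.** See Appendix A. ∎

**Theorem 1.** *There is an absolute constant $\kappa$ such that the following holds under Assumption 1. For every LTI predictor with error $\varepsilon<\infty$, there is a real $\hat B$ with $E(\hat B)\le\kappa n_\mathrm{f}\varepsilon$. Consequently,*
$$E_\star\le E_\Phi\le\kappa\,n_\mathrm{f}\,E_\star. \tag{11}$$
*Furthermore, with explicit constants,*
$$E_\Phi\le\Big(2+8n_\mathrm{f}\sqrt{\tfrac{1+\rho(A)}{1-\rho(A)}}\Big)E_\star. \tag{12}$$

**Proof.** Let $G$ be the impulse response of the predictor, extended by $G_j=0$ for $j<0$. The zero input shows that $\|\alpha_k(x_0)-CA^k\Phi(x_0)\|_2\le\varepsilon$. Comparing (3) with (5), every real $\hat B$ therefore satisfies
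$$E(\hat B)\le2\varepsilon+\big\|(G_j-CA^j\hat B)_{j\ge0}\big\|_{\mathbb U}. \tag{13}$$

Take $\varphi\in\mathcal H$ and set $a=\varphi M$ and $w=\varphi M^*$, so that $aw=\varphi^2I$. Let $\Gamma_s=\sum_{i\ge0}w_iG_{i+s}$ for $s\in\mathbb Z$. All series converge absolutely, and
$$(\varphi^2\star G)_j=\sum_{i\in\mathbb Z}a_i\Gamma_{i+j}.$$
The terms with $i+j\ge0$ sum to $(a\star(w\star G))_j$. For the other terms, note that $a_{-1-s}=CA^s\varphi(A)K$ for $s\ge0$. Hence
$$(\varphi^2\star G)_j=(a\star(w\star G))_j+CA^jB_\varphi,\qquad B_\varphi=\sum_{s\ge0}A^s\varphi(A)K\,\Gamma_{-1-s}.$$
By (6) and Lemmas 1 and 2,
$$\big\|\varphi^2\star G-(CA^jB_\varphi)_{j\ge0}\big\|_{\mathbb U}\le\varepsilon\|\varphi M\|_W\|\varphi M^*\|_W\le8\varepsilon Q(\varphi). \tag{14}$$

Now take the functions of Lemma 3 and let $\vartheta=1-\sum_l\varphi_l^2$. The Cayley–Hamilton theorem gives $\vartheta(A)=0$, so $\vartheta I$ is an annihilator. By (10), $\|\vartheta\|_W\le1+4\kappa_0n$. Write
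$$G=\vartheta\star G+\sum_l\varphi_l^2\star G.$$
Apply Lemma 1 to the first term and (14) to the others. With $B_1=\sum_lB_{\varphi_l}$, this gives
$$\big\|(G_j-CA^jB_1)_{j\ge0}\big\|_{\mathbb U}\le(1+12\kappa_0n)\varepsilon.$$
Taking real parts does not increase the left-hand side. Thus (13), with $\hat B=\operatorname{Re}B_1$, proves the first claim with $\kappa=3+12\kappa_0$.

For (12), use the first inequality in (14) with $\varphi=1$. By (9),
$$1\le n\le\|b'\|\le n\sqrt{\tfrac{1+\rho(A)}{1-\rho(A)}}.$$
The choice $T=\|b'\|$ in (7) bounds both $\|M\|_W^2$ and $\|M^*\|_W^2$ by $8\|b'\|$. Now apply (13). ∎

The function $E(\hat B)$ is convex in the $n_\mathrm{f}n_\mathrm{u}$ entries of $\hat B$. Thus a single finite-dimensional convex problem determines, up to the stated factor, the best accuracy available from all dictionaries. The theorem concerns the best $\hat B$ for the peak error, which need not be the least-squares estimate.

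### 3.4 Continuous-time case

Since $\kappa$ does not depend on $\rho(A)$, the bound (11) survives arbitrarily fast sampling.

**Theorem 2.** *Consider $\dot x_t=f_\mathrm{d}(x_t,u_t)$ with Lipschitz $f_\mathrm{d}$ and piecewise continuous inputs. Let $\mathbb X$ and $\mathbb U$ be as in Assumption 1. Let $\Phi\in\mathcal C^1$ satisfy $\frac{\partial\Phi}{\partial x}(x)f_\mathrm{d}(x,0)=A\Phi(x)$ with $A$ Hurwitz. Define $E_\Phi$ and $E_\star$ with the CT versions of (3) and (4). Then (11) holds with the same $\kappa$.*

**Proof.** We may assume that $(C,A)$ is observable. Take a CT predictor with error $\varepsilon<\infty$. Sample it and the system with a zero-order hold of period $h=2^{-l}$. The sampled system satisfies Assumption 1 with state matrix $e^{hA}$, and the sampled predictor has error at most $\varepsilon$.

As $\int_0^he^{sA}\,\mathrm ds$ is invertible, the input matrix given by Theorem 1 is the sampled version of a CT input matrix $B_h$. The CT form with $B_h$ has error at most $\kappa n_\mathrm{f}\varepsilon$ at the sampling instants, for all inputs that are constant between them.

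Constant inputs show that $C\int_0^te^{sA}\,\mathrm ds\,B_h$ stays bounded as $h\to0$, for each dyadic $t$. By observability, finitely many such $t$ determine $B_h$ linearly. Hence a subsequence of $B_h$ converges to some $\hat B$. This matrix satisfies the error bound for all dyadic step inputs at all dyadic times. Continuous dependence on time and on the input, in $L^1$ on bounded intervals, extends the bound to all admissible inputs and times. ∎

## 4 Examples

We first show that the linear order in Theorem 1 is attained, and then return to the example of [1].

### 4.1 Tightness of the bound

In this subsection $\mathbb U=[-1,1]$, $\Phi(x)=x$ and $C=I$. The autonomous dynamics are then linear, and $n_\mathrm{f}=n_\mathrm{x}$. The systems below stay close to one LTI system, although their free responses have different modes.

Let $\Lambda$ and $F$ be diagonal matrices of sizes $n_1$ and $n_2$, with diagonal entries in $(0,1)$. Let $\Pi\in\mathbb R^{n_1\times n_2}$, and let $c\ne0$ and $d$ be real row vectors of lengths $n_1$ and $n_2$. With $\mathbf 1$ the vector of ones, define
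$$\eta=\sup_{j\ge0}\|c\Lambda^j\Pi-dF^j\|_1,\qquad \mu=\sup_{j\ge0}\|c\Lambda^j\Pi\|_1,$$
$$\Delta=\min_{v\in\mathbb R^{n_1}}\sum_{j\ge0}\big|dF^j(I-F)\mathbf 1-c\Lambda^jv\big|.$$

**Lemma 4.** *For every $\delta>0$, there is a polynomial system of order $n_1+n_2$ that satisfies Assumption 1 with $\Phi(x)=x$ and convex $\mathbb X$, and for which*
$$\max_{x\in\mathbb X}\|x\|_2\le\mu+\delta,\qquad E_\star\le\eta+\delta,\qquad E_\Phi\ge\Delta-\eta-\delta.$$

**Proof.** For a scalar function $\chi$ with $\chi(0)=1$, consider
$$\xi^+=F\xi+(I-F)\mathbf 1u,\qquad v^+=\Pi\xi^++\chi(u)(\Lambda v-\Pi F\xi). \tag{15}$$
For $u=0$, this is the stable linear map $(v,\xi)\mapsto(\Lambda v,F\xi)$. Let $\mathbb K$ be the closed convex hull of the points $(\Lambda^j\Pi\xi,F^j\xi)$ with $j\ge0$ and $\|\xi\|_\infty\le1$. On $\mathbb K$ we have $|cv-d\xi|\le\eta$ and $|cv|\le\mu$.

First take $\chi=\chi_0$, where $\chi_0(u)=1-|u|$. The successor of $(v,\xi)\in\mathbb K$ is
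$$(1-|u|)(\Lambda v,F\xi)+|u|(\Pi\xi',\xi'),\qquad \xi'=F\xi+(I-F)\mathbf 1\operatorname{sign}u.$$
Since $\|\xi'\|_\infty\le1$, the set $\mathbb K$ is invariant.

For $\tau>0$, choose a polynomial $\chi$ with $\chi(0)=1$ such that $0\le\chi\le1$ and $|\chi-\chi_0|\le\tau$ on $\mathbb U$. One can take $1-P(u^2)$, with $P$ a Bernstein polynomial of the square root. Put
$$\gamma=\frac{\max_{\mathbb K}\|\Lambda v-\Pi F\xi\|_2}{1-\rho(\Lambda)},\qquad \mathbb K_\tau=\mathbb K+\{(e,0):\|e\|_2\le\gamma\tau\}.$$
The $\chi$-successor of $(v+e,\xi)$ differs from the $\chi_0$-successor of $(v,\xi)\in\mathbb K$ only in the first block, by
$$\chi\Lambda e+(\chi-\chi_0)(\Lambda v-\Pi F\xi).$$
This vector has norm at most $\gamma\tau$. Hence $\mathbb K_\tau$ is invariant for the polynomial system (15).

Complete the row $[c\ \ 0]$ by fixed rows $V$ to an invertible matrix. Use the state $x=(cv,\ \tau V(v,\xi))$, and let $\mathbb X$ be the image of $\mathbb K_\tau$. On $\mathbb X$ we have $\|x\|_2\le\mu+O(\tau)$. The LTI predictor with state $\xi$ and output $(d\xi,0,\dots,0)$ has error at most $\eta+O(\tau)$.

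From $x_0=0$, the first output of any form (3) has impulse response $c\Lambda^j\hat v$ for some vector $\hat v$. The supremum of its distance from $d\xi_k$, over all inputs and times, is therefore at least $\Delta$. Thus $E_\Phi\ge\Delta-\eta-O(\tau)$. It remains to take $\tau$ small. ∎

**Theorem 3.** *Consider polynomial DT systems of order $n_\mathrm{f}$ that satisfy Assumption 1 with $\mathbb U=[-1,1]$, $\Phi(x)=x$ and convex $\mathbb X$, and let $C=I$.*

*(i) For every $n_\mathrm{f}\ge2$, there is such a system with $E_\Phi>0$ and $E_\Phi\ge(2n_\mathrm{f}-3)E_\star$.*

*(ii) For every even $n_\mathrm{f}$ and every $\delta>0$, there is such a system with $\|x\|_2\le1+\delta$ on $\mathbb X$ and*
$$E_\star\le\frac1{2n_\mathrm{f}}+\delta,\qquad E_\Phi\ge\frac12-\frac1{2n_\mathrm{f}}-\delta.$$

**Proof.** Write $n=n_\mathrm{f}$. If seminorms on a finite-dimensional space converge pointwise to a norm, they converge uniformly on its unit sphere. Their minima over a fixed affine subspace then converge as well. We use this in both parts.

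(i) Let $\ell=\cos^{-2}(\pi/(4n))$, and let $p$ be the monic Chebyshev polynomial of degree $n$ for the interval $[1-\ell,1]$. Its smallest zero is $1-\ell\cos^2(\pi/(4n))=0$, so
$$p(t)=t^n-\sum_{i=1}^{n-1}c_it^i,$$
with $c\ne0$. For $r\in(0,1)$, take
$$\Lambda=\operatorname{diag}(r,\dots,r^{n-1}),\qquad F=r^n,\qquad \Pi=\mathbf 1,\qquad d=1.$$
By (B4), $\eta=\sup_j|p(r^j)|\le\eta_0:=2(\ell/4)^n$. With $P$ ranging over the monic polynomials of degree $n-1$, convergence of Riemann sums and (B4) give, as $r\to1$,
$$\Delta=(1-r^n)\min_P\sum_{j\ge0}r^j|P(r^j)|\ \longrightarrow\ n\min_P\int_0^1|P|=n4^{1-n}.$$
Therefore
$$\frac{\Delta}{\eta_0}\ \longrightarrow\ 2n\cos^{2n}\frac{\pi}{4n}\ \ge\ 2n-\frac{\pi^2}8\ >\ 2n-2.$$
Apply Lemma 4 with $r$ close to $1$ and $\delta$ small.

(ii) Let $q=n/2$ and $r_i=\exp(-h^i)$ for $i=1,\dots,q$, where $h\downarrow0$. Take
$$\Lambda=\operatorname{diag}(r_i),\qquad F=\Lambda^2,\qquad \Pi=I,\qquad c=d=\mathbf 1^\top/q.$$
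Then $\mu=1$. The time windows $J_i=\{j:h^{1/2}<jh^i\le h^{-1/2}\}$ are disjoint. The term $r_i^j-r_i^{2j}$ lies in $[0,1/4]$ and tends to zero uniformly outside $J_i$. Hence $\limsup\eta\le1/(4q)=1/(2n)$.

The sums of $(1-r_i)r_i^j$ and of $(1-r_i^2)r_i^{2j}$ over $j\notin J_i$ also tend to zero. For fixed real $s_0,\dots,s_q$, it follows that
$$\sum_{j\ge0}\Big|\sum_{i=1}^q\big(s_0(1-r_i^2)r_i^{2j}-s_i(1-r_i)r_i^j\big)\Big|\ \longrightarrow\ \sum_{i=1}^q\int_0^1|2s_0t-s_i|\,\mathrm dt.$$
Minimizing with $s_0=1/q$ gives $\Delta\to1/2$. Lemma 4 completes the proof. ∎

By Theorems 1 and 3, the largest possible ratio $E_\Phi/E_\star$ in DT lies between $2n_\mathrm{f}-3$ and $\kappa n_\mathrm{f}$. Part (ii) shows that linear growth also occurs when $E_\Phi$ is comparable to the size of the state. These systems have eigenvalues close to $1$, high degree in $u$, and unevenly scaled state coordinates. Their better predictors have lower order than (3), and are not exact for zero input.

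### 4.2 The discrete-time example of [1]

Consider
$$x_{k+1,1}=a_1x_{k,1}+u_k,\qquad x_{k+1,2}=a_2x_{k,2}-a_3x_{k,1}^2+x_{k,1}^2u_k, \tag{16}$$
with $a_1=a_2=0.7$, $a_3=0.5$, $\Phi(x)=[x_1\ x_2\ x_1^2]^\top$ and $y=x$. For $\mathbb U=[-r,r]$, put $X=r/(1-a_1)$. We take the invariant set
$$\mathbb X=\Big\{x:\ |x_1|\le X,\ \ |x_2|\le\frac{(a_3+r)X^2}{1-a_2}\Big\}.$$

**Theorem 4.** *For (16) with $0<r\le1/3$, the matrix $\hat B=[1\ \ X^2\ \ 0]^\top$ attains*
$$E_\Phi=E_0:=\frac{a_3X^2}{1-a_2}.$$
*Every LTI predictor with $\Psi(0)=0$ has error at least $E_0$. Every LTI predictor has error at least $E_0/2$.*

**Proof.** With this $\hat B$, the first state is predicted exactly. Moreover, $\hat z_{k,3}=(a_1^kx_{0,1})^2=s^2X^2$ for some $s\in[0,a_1^k]$. The error in the second state satisfies $e_0=0$ and $e_{k+1}=a_2e_k+g_k$, where
$$g_k=a_3(\hat z_{k,3}-x_{k,1}^2)-(X^2-x_{k,1}^2)u_k.$$
Since $r\le a_3$, we have $g_k\ge-a_3X^2$.

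For the other direction, $|x_{k,1}-a_1^kx_{0,1}|\le(1-a_1^k)X$ gives $|x_{k,1}|\ge(2s-1)X$. As $s^2-\max(2s-1,0)^2\le1/3$ and $r\le2a_3/3$,
$$g_k\le a_3X^2/3+rX^2\le a_3X^2.$$
Hence $E(\hat B)\le E_0$.

Conversely, start from $x_0=0$ and apply the constant inputs $r$ and $-r$. The mean of the two values of $x_{k,2}$ tends to $-E_0$. By (5), the mean of the two predictions is $\alpha_k(0)$. If $\Psi(0)=0$, then $\alpha_k(0)=0$, and the error $\varepsilon$ is at least $E_0$. In general, the zero input gives $\|\alpha_k(0)\|_2\le\varepsilon$, so $2\varepsilon\ge E_0$. ∎

In this input range, nonconstant monomials of any degree therefore cannot improve the peak error of the three-observable model. This is an exact counterpart, for the worst-case error, of the numerical observation in [1].

## 5 Conclusion

For stable exact embeddings, compact invariant state sets and symmetric convex input sets, we have shown that no LTI predictor with linear read-out improves the best peak error of the form (3) by more than a factor $\kappa n_\mathrm{f}$. The bound holds in DT and CT, and polynomial DT systems attain its order. Hence an error that is large for every constant input matrix yields a lower bound for all dictionaries at once. The best constant has not been determined, and predictors with a nonlinear read-out or a lifted input are not covered.

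## Appendix A. Proof of the Factorization Lemma

Estimates in the Wiener algebra modulo a Blaschke product are a known tool in matrix analysis [11]. The proof below also draws on three established ideas: weighted Bernstein inequalities in model spaces [12], smooth outer functions that are small near a given set [13], and analytic partitions of unity [14]. We prove the versions that we need.

Throughout, $\lesssim$ and $\asymp$ hide absolute constants. We write $\mathcal P$ for the Poisson integral. The *Herglotz integral* of a real function $v$ is the analytic function with real part $\mathcal P[v]$ that is real at the origin. Let
$$\mathcal K_b=H^2\ominus bH^2=\Big\{P(z)\Big/\prod_i(1-\bar\lambda_iz):\ \deg P<n\Big\}.$$
The map $q\mapsto\tilde q$, with $\tilde q(z)=b(z)\overline{q(1/\bar z)}/z$, is an isometric involution of $\mathcal K_b$.

### A.1 A local time scale

Let $d(\zeta)=\min_i|\zeta-\lambda_i|$, and let $d_*$ be its regularization from (B1). On $\mathbb T$, define
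$$m=|b'|+1/d_*.$$
By (9) and (B1), the angular derivatives of $m$ satisfy
$$|m'|\lesssim m/d\lesssim m^2,\qquad |m''|\lesssim m/d^2\lesssim m^3. \tag{A.1}$$
In particular, $1/m$ is Lipschitz with an absolute constant. Fix a small absolute $c\in(0,1/8)$ such that $c/m\le\min(d,1)/2$, and such that $m(\xi)\asymp m(\zeta)$ whenever $|\xi-\zeta|\le c/m(\zeta)$. We claim that
$$\|q'/m\|\lesssim\|q\|,\qquad q\in\mathcal K_b. \tag{A.2}$$

On the disc $D_\zeta=\{z:|z-\zeta|\le c/m(\zeta)\}$, both $|z-\lambda_i|$ and $|1-\bar\lambda_iz|$ are at least $|\zeta-\lambda_i|/2$. Hence $q$ is analytic there and $|b'/b|\le4|b'(\zeta)|$, which gives $|b|\le e^{4c}\le2$. Put
$$q^\sharp(\xi)=\sup_{0\le r\le1}\big(|q(r\xi)|+|\tilde q(r\xi)|\big).$$
For $|z|>1$ we have $|q(z)|=|b(z)||\tilde q(1/\bar z)|/|z|$. Thus $|q(z)|\le2q^\sharp(z/|z|)$ throughout $D_\zeta$. With $\mathrm dA$ denoting area, Cauchy's estimate gives
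$$|q'(\zeta)|\lesssim m(\zeta)^3\iint_{D_\zeta}|q|\,\mathrm dA\lesssim m(\zeta)\,\mathcal Mq^\sharp(\zeta),$$
where $\mathcal M$ is the Hardy–Littlewood maximal operator. Now (B2) proves (A.2).

### A.2 A damping factor

For $T\ge1$, put $r=1-1/T$ and $\omega=\log(1+m/T)$. Let $S\in\mathcal H$ be the Herglotz integral of $\omega$, and define
$$L_T(z)=\exp\big(-2S(z)-S(rz)\big).$$
On $\mathbb T$ we have $|L_T|\le(1+m/T)^{-2}\le\min(1,T/m)$. We show that also $|L_T'|\lesssim T$ on $\mathbb T$.

Fix $\zeta=e^{\mathrm i\theta}$, and write
$$s=1+m(\zeta)/T,\qquad \sigma=\operatorname{Re}S(r\zeta)\ge0,\qquad t_0=c/(Ts).$$
By (A.1), $|\omega'|\lesssim m$ and $|\omega''|\lesssim m^2$. The angular derivative of the conjugate function of $\omega$ is
$$\frac{\mathrm d}{\mathrm d\theta}\operatorname{Im}S(e^{\mathrm i\theta})=\frac1{4\pi}\int_0^\pi\frac{2\omega(\theta)-\omega(\theta+t)-\omega(\theta-t)}{\sin^2(t/2)}\,\mathrm dt.$$
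The part with $t\le t_0$ is $\lesssim m(\zeta)^2t_0\lesssim Ts$. For $t>t_0$, the term $2\omega(\theta)$ contributes $\lesssim(\log s)/t_0\lesssim Ts^2$.

For the two remaining terms, use $t^{-2}\lesssim s^2/(t^2+T^{-2})$ when $t>t_0$. The Poisson kernel at radius $r$ is at least $T^{-1}/(t^2+T^{-2})$, so these terms contribute $\lesssim Ts^2\sigma$. Altogether,
$$|S'(\zeta)|\lesssim Ts^2(1+\sigma).$$
Since $\operatorname{Re}S>0$, the Schwarz–Pick inequality gives $|S'(r\zeta)|\le2\sigma/(1-r^2)\le2T\sigma$. As $|L_T(\zeta)|=s^{-2}e^{-\sigma}$, we obtain
$$|L_T'(\zeta)|\lesssim T(1+\sigma)e^{-\sigma}\le T.$$

Using this $T$ in the definition of $Q$, the bounds on $L_T$ and $L_T'$ together with (A.2) give
$$Q(L_Tq)\lesssim T\|q\|^2,\qquad q\in\mathcal K_b. \tag{A.3}$$

### A.3 A lower bound for the damping factor

The points $\lambda_i/|\lambda_i|$, taken to be $1$ if $\lambda_i=0$, divide $\mathbb T$ into at most $n$ arcs $J$. Define
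$$v=|b'|^{1/2}+\sum_J|J|^{-1/2}\mathbf 1_J.$$
Let $H$ be the Herglotz integral of $v$, and let $U=\operatorname{Re}H$. Then
$$U\ge1,\qquad \|H\|^2\le2\|v\|^2\le8n. \tag{A.4}$$
We claim that, on $\Omega=\{z\in\mathbb D:|b(z)|\le1/2\}$,
$$|L_T|^{-1}\lesssim(1+U^2/T)^5. \tag{A.5}$$

On an arc $J$, the function $d$ is at least half the distance to the nearest endpoint of $J$. Hence $\int_{I'}d^{-1/2}\lesssim|I'|^{1/2}$ for every subarc $I'\subset J$. An arbitrary arc $I$ consists of complete arcs $J$ and at most two such subarcs. Therefore
$$\int_I\sqrt m\lesssim\int_Iv+|I|^{1/2}.$$

Fix $z\in\Omega$ and let $\varrho=1-|z|$. For $l\ge0$, let $I_l$ be the arc of length $\min(1,2^l\varrho)$ centred at $z/|z|$, or at any point if $z=0$. The Poisson kernel at $z$ is comparable to $\sum_l2^{-l}\mathbf 1_{I_l}/|I_l|$. Consequently,
$$\mathcal P[\sqrt m](z)\lesssim U(z)+\varrho^{-1/2}.$$
For $\zeta\in I_0$, we have $|\zeta-\lambda_i|\le|1-\bar\lambda_iz|+|\zeta-z|\lesssim|1-\bar\lambda_iz|$, and so
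$$\frac34\le1-|b(z)|^2\le\sum_i\frac{(1-|z|^2)(1-|\lambda_i|^2)}{|1-\bar\lambda_iz|^2}\lesssim\varrho\,|b'(\zeta)|.$$
Thus $v\gtrsim\varrho^{-1/2}$ on $I_0$. It follows that
$$\varrho^{-1/2}\lesssim U(z),\qquad \mathcal P[\sqrt m](z)\lesssim U(z).$$

Put $Y=1+U(z)^2/T$. Harnack's inequality gives
$$\mathcal P[\sqrt m](rz)\le2\Big(1+\frac1{T\varrho}\Big)\mathcal P[\sqrt m](z)\lesssim Y\,U(z).$$
Since $\omega\le2\log(1+\sqrt{m/T})$, Jensen's inequality gives
$$e^{\operatorname{Re}S}\le\big(1+T^{-1/2}\mathcal P[\sqrt m]\big)^2\quad\text{in }\mathbb D.$$
Hence $e^{\operatorname{Re}S(z)}\lesssim Y$ and $e^{\operatorname{Re}S(rz)}\lesssim Y^3$, which proves (A.5).

### A.4 Projection onto the model space

Take $\psi$ and $\nu$ from (B3). The measure $\nu$ is supported on the compact set $\Omega$. Let $g$ be bounded and analytic in $\mathbb D$, and let $q$ be its orthogonal projection onto $\mathcal K_b$. By Stokes' theorem,
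$$\|q\|^2=\langle g,q\rangle=\frac1{2\pi\mathrm i}\oint_{\mathbb T}\frac{g\tilde q}{b}\,\mathrm dz=\frac1\pi\iint_{\mathbb D}\frac{g\tilde q}{b}\,\bar\partial\psi\,\mathrm dA.$$
We have $|b|\gtrsim1$ on the support of $\nu$, and $\int|\tilde q|^2\,\mathrm d\nu\lesssim\|q\|^2$. The Cauchy–Schwarz inequality yields
$$\|q\|^2\lesssim\int|g|^2\,\mathrm d\nu. \tag{A.6}$$

### A.5 The partition of unity

Let $\mathcal A$ be the $n$-dimensional algebra of analytic functions on $\mathbb D$ modulo the multiples of $b$, and write $[g]$ for the class of $g$. Taking the infimum over finite families in $\mathcal H$, define
$$\mathcal N(a)=\inf\Big\{\sum_lQ(\varphi_l):\ \sum_l[\varphi_l^2]=a\Big\},\qquad a\in\mathcal A.$$
This is finite, because every class contains a polynomial $p$, and
$$p=\Big(\frac{p+1}2\Big)^2+\Big(\mathrm i\,\frac{p-1}2\Big)^2.$$
It is also subadditive and absolutely homogeneous, so it is a seminorm. It suffices to prove that $\mathcal N([1])\lesssim n$.

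For $t>0$, put
$$h_t=\gamma_0\frac{(tH)^{11}}{(t+H)^{22}},\qquad \gamma_0^{-2}=\int_0^\infty\frac{t^{21}}{(1+t)^{44}}\,\mathrm dt.$$
Since $\operatorname{Re}H>0$,
$$|h_t|^2\lesssim\min\Big(\frac t{|H|},\frac{|H|}t\Big)^{22},\qquad \int_0^\infty h_t^2\,\frac{\mathrm dt}t=1. \tag{A.7}$$
The identity holds for positive values of $H$ by scaling, and in the right half-plane by analytic continuation. The integral converges absolutely and locally uniformly in $\mathbb D$, so the identity also holds in $\mathcal A$.

Set $T=1+t^2$, and let $q_t$ be the projection of $h_t/L_T$ onto $\mathcal K_b$. Then $[L_Tq_t]=[h_t]$. By (A.3), (A.6) and (A.5),
$$\mathcal N([h_t^2])\le Q(L_Tq_t)\lesssim\int T\Big(1+\frac{|H|^2}T\Big)^{10}|h_t|^2\,\mathrm d\nu.$$
Recall that $|H|\ge1$. By (A.7), the integrand is $\lesssim t^2$ for $t\le|H|$, and $\lesssim t^2(|H|/t)^{22}$ for $t\ge|H|$. Its integral against $\mathrm dt/t$ is therefore $\lesssim|H|^2$. Finally, (A.7), (B3) and (A.4) give
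$$\mathcal N([1])\le\int_0^\infty\mathcal N([h_t^2])\,\frac{\mathrm dt}t\lesssim\int|H|^2\,\mathrm d\nu\lesssim\|H\|^2\le8n.$$
This proves Lemma 3. ∎

## Appendix B. Classical results

**(B1) Regularized distance** [15, Ch. VI, Thm. 2]. Let $d$ be the distance to a closed set $Z\subset\mathbb R^2$. On the complement of $Z$ there is a smooth function $d_*\asymp d$ with $|\partial^\alpha d_*|\le c_\alpha d^{1-|\alpha|}$ for every multi-index $\alpha$. The constants do not depend on $Z$.

**(B2) Maximal theorems** [16, Chs. I and II]. The Hardy–Littlewood maximal operator is bounded on $L^2(\mathbb T)$. The radial maximal function of $g\in H^2$ has $L^2$ norm $\lesssim\|g\|$.

**(B3) Carleson's construction and embedding theorem** [16, Ch. VIII, Thm. 5.1, and Ch. II, Thm. 3.9]. There is an absolute constant $c_0>0$ with the following property. If $b$ is analytic in $\mathbb D$ and $|b|\le1$, there is a $\psi\in\mathcal C^\infty(\mathbb D)$ with $\psi=1$ where $|b|\ge1/2$ and $\psi=0$ where $|b|<c_0$, such that $\mathrm d\nu=|\bar\partial\psi|\,\mathrm dA$ satisfies
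$$\int|g|^2\,\mathrm d\nu\lesssim\|g\|^2\qquad\text{for all }g\in H^2.$$

**(B4) Chebyshev and Korkin–Zolotarev** [17, Ch. 3]. The monic Chebyshev polynomial of degree $n$ for an interval of length $\ell$ has maximum modulus $2(\ell/4)^n$ on that interval. The minimum of $\int_0^1|P|$ over the monic polynomials of degree $n$ is $4^{-n}$.
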